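\documentclass[review]{elsarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vS}{\boldsymbol{\Sigma}}
\newcommand{\ve}{\boldsymbol{\epsilon}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Selection Consistency for Functional Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The predictors of a functional linear model with scalar response can be selected by testing each of them and applying a Bonferroni or false discovery rate correction. We give an elementary proof of the theorem of Collazos, Dias and Zambom that this procedure is consistent when the number of predictors grows with the sample size. One union bound handles both corrections and both kinds of selection error, and it gives an explicit finite sample bound. The original argument uses linear growth of the non-centrality parameters, and ours needs much less. We derive the required growth from conditions on the design, and show by an example that some such requirement, left implicit in the original statement, is unavoidable.
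\end{abstract}

\begin{keyword}
Bonferroni correction, False Discovery Rate, Functional Data, likelihood ratio test, selection consistency
\end{keyword}
\end{frontmatter}

\section{Introduction}

A basic requirement on a variable selection method is that, given enough data, it should find exactly the predictors that affect the response. When the predictors are curves, a basis expansion turns each of them into a block of columns in a linear model (Ramsay and Silverman, 2005), and the task is to decide which blocks have nonzero coefficients. Penalized methods for this task are studied by Matsui and Konishi (2011), Gertheiss, Maity and Staicu (2013) and Guo, Li and Hsing (2023), among others.

A second class of methods tests each predictor at a level that tends to zero, an idea found in Bauer, P\"otscher and Hackl (1988). Bunea, Wegkamp and Auguste (2006) proved that the false discovery rate (FDR) rule of Benjamini and Yekutieli (2001) selects consistently in linear models of growing dimension. Collazos, Dias and Zambom (2016), referred to below as CDZ, carried their argument over to functional predictors, and Zambom and Saunders (2026) use it for GARCH-X models. The proof in CDZ estimates the power of each test from the Poisson series of the non-central chi-square law. It then shows that the relevant predictors have the smallest p-values, and that the number of rejections is correct. Finally, it excludes false rejections by a lemma of Bunea et al.\ (2006) that rests on FDR control.

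In this paper we replace these steps by one union bound. For every predictor, relevant or not, we consider the value its test statistic would take on the noise alone. With high probability all these values are below their critical values. On that event the irrelevant predictors are dropped, and the triangle inequality shows that the relevant ones are kept. Only the central chi-square distribution appears, and no result on multiple testing is used.

The ingredients have precedents. Separating null from non-null statistics by a union bound is the usual route to exact recovery; see Gao and Stoev (2020) and, for independent chi-square statistics, Gao (2019). Bounding all FDR cut-offs by the largest one is a step in the proof of CDZ, who follow Bunea et al.\ (2006). Our Lemma \ref{lem.noise} is a crude error bound for a scale mixture of chi-square variables, a subject treated much more finely by Ulyanov and Fujikoshi (2001). Finite sample bounds for other test based selectors are given by Rohart (2012).

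We prove the theorem for both corrections, under the dimension condition of CDZ and over their whole range of levels. One point in its statement needs care. CDZ state no hypothesis on the strength of the signal, but their proof uses a lemma asserting that the non-centrality parameters grow linearly in $n$. For an arbitrary design of full rank, both that lemma and the theorem can fail. We therefore make the requirement explicit, in a much weaker form, and prove that it holds for regular designs.

Section 2 fixes the model. Section 3 describes the tests and states the results, and Section 4 shows that a condition on the signal cannot be omitted. All proofs are in the Appendix.

\section{The functional regression model}

Scalar responses $y_1,\ldots,y_n$ depend on $M$ functional predictors through
\[
y_i=\beta_0+\sum_{m=1}^M\int_{\mathcal T_m}x_{im}(t)\beta_m(t)\,dt+\varepsilon_i ,
\]
where the sets $\mathcal T_m\subset\mathbb R$ are compact and the errors are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$. As in CDZ, $x_{im}=\mathbf W_{im}^T\boldsymbol\phi_m$ and $\beta_m=\vb_m^T\boldsymbol\phi_m$ for a vector $\boldsymbol\phi_m$ of $p_m\ge1$ B-splines. Put
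\[
\mathbf J_m=\int_{\mathcal T_m}\boldsymbol\phi_m\boldsymbol\phi_m^T\,dt,\qquad
\vZ_i=(1,\mathbf W_{i1}^T\mathbf J_1,\ldots,\mathbf W_{iM}^T\mathbf J_M)^T,\qquad
\vb=(\beta_0,\vb_1^T,\ldots,\vb_M^T)^T .
\]
The model then reads $\vY=\vZ\vb+\ve$, where $\vZ$ has rows $\vZ_i^T$ and $k=1+\sum_m p_m$ columns. The matrix $\vZ$ has rank $k<n$ and is non-random unless we say otherwise. All quantities may depend on $n$, subject to
\[
\textbf{Condition (C1):}\qquad k\le \sqrt n/\log n .
\]
Since $n>k\ge2$, this implies $k\le\sqrt n$. The set of relevant predictors is $I_0=\{r:\vb_r\ne\mathbf 0\}$, and its size is $M_0\ge1$.

\section{Methodology}

\subsection{The tests}

Let $\vP$ be the orthogonal projection onto the column space of $\vZ$, and let $\vP_r$ be the corresponding projection when the $r$-th block of columns is removed. Then $\vQ_r=\vP-\vP_r$ is an orthogonal projection of rank $p_r$, and removing the block raises the residual sum of squares by $\|\vQ_r\vY\|^2$. The statistic and the p-value of CDZ for the hypothesis $\vb_r=\mathbf 0$ are
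\[
T_r=\frac{\|\vQ_r\vY\|^2}{\tilde\sigma^2},\qquad \pi_r=1-\Psi_{p_r}(T_r),
\]
where $\tilde\sigma^2=\|(\vI-\vP)\vY\|^2/n$ and $\Psi_p$ is the $\chi^2_p$ distribution function. Define the non-centrality parameter, the noise statistic and the variance ratio by
\[
\delta_r=\frac{\|\vQ_r\vZ\vb\|^2}{\sigma^2},\qquad
N_r=\frac{\|\vQ_r\ve\|^2}{\tilde\sigma^2},\qquad
S=\frac{\tilde\sigma^2}{\sigma^2}.
\]
For $r\notin I_0$ we have $\vQ_r\vZ\vb=\mathbf 0$, so that $\delta_r=0$ and $T_r=N_r$.

The following lemma is the only one used in the proof of the theorem. It bounds the cost of estimating $\sigma$ by a multiple of $p_r$, so that the total cost over all predictors is governed by $k$.

\begin{lem}\label{lem.noise}
Under (C1), $E|S-1|\le2/\sqrt n$, and for every $r$ and every $x>0$,
\[
P(N_r\ge x)\le 1-\Psi_{p_r}(x)+2p_r/\sqrt n .
\]
\end{lem}

The second lemma relates $\delta_r$ to the design. For a non-random positive definite $k\times k$ matrix $\vS$, let
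\[
\rho_r=\sigma^{-2}\min\{\vv^T\vS\vv:\vv_r=\vb_r\},\qquad
\eta=\big\|\vS^{-1/2}(\vZ^T\vZ/n)\vS^{-1/2}-\vI\big\|_{\rm op},
\]
where $\vv\in\mathbb R^k$ is divided into blocks in the same way as $\vb$. Note that $\rho_r\ge\lambda_{\min}(\vS)\|\vb_r\|^2/\sigma^2$, which is positive for $r\in I_0$.

\begin{lem}\label{lem.delta}
(a) For every $r$, $|\delta_r-n\rho_r|\le\eta\, n\rho_r$.

(b) If the $\vZ_i$ are i.i.d.\ with $E(\vZ_1\vZ_1^T)=\vS$, and the coordinates of $\vS^{-1/2}\vZ_1$ have fourth moments at most $K$, then $E\eta^2\le Kk^2/n$.
\end{lem}

Thus $\delta_r\sim\rho_r n$ uniformly over $I_0$ whenever $\eta\to0$. This is the growth asserted in CDZ, with the constant identified.

\subsection{Consistency of the selected set}

Fix a level $q\in(0,1)$, and write $H_M=\sum_{l=1}^M l^{-1}$ and $\gamma=q/H_M$. The Bonferroni rule selects $\hat I=\{r:\pi_r\le q/M\}$. The FDR rule orders the p-values as $\pi_{(1)}\le\cdots\le\pi_{(M)}$ and selects the predictors in the first
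\[
s=\max\{j:\pi_{(j)}\le j\gamma/M\}
\]
positions, with $\hat I=\emptyset$ if there is no such $j$. Let
\[
I_1=\{r:\delta_r\ge16p_r+64\log n\}\subseteq I_0 .
\]
Our requirement on the signal is
\[
\textbf{Condition (C2):}\qquad I_1=I_0\quad\text{for all large } n .
\]
Under (C1) we have $16p_r+64\log n=o(\sqrt n)$ uniformly in $r$. Hence (C2) holds as soon as $\min_{r\in I_0}\delta_r\ge c\sqrt n$ for some $c>0$. In particular, it follows from the growth $\delta_r\sim c(n-k+p_r)$ on which the proof in CDZ relies.

\begin{thm}\label{thm.main}
Assume (C1), and let $\hat I$ be given by the FDR rule or the Bonferroni rule at a level $q\ge MH_M/(M_0n)$.

(a) For every design and every $\vb$,
\[
P\big(I_1\subseteq\hat I\subseteq I_0\big)\ \ge\ 1-\frac{Mq}{H_M}-\frac{2k}{\sqrt n}.
\]

(b) If $q\to0$, $Mq/\log M\to0$ and (C2) holds, then $\lim_{n\to\infty}P(\hat I=I_0)=1$.
\end{thm}

Part (b) is the theorem of CDZ with its requirement on the signal made explicit. It needs no sparsity, and the block sizes $p_r$ may grow with $n$. Lemma \ref{lem.delta} allows us to replace (C2) by conditions on the model. In the first case below, which is the classical one, nothing is assumed about the size of the nonzero coefficients.

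\begin{cor}\label{cor.design}
Assume (C1) and the conditions on $q$ in Theorem \ref{thm.main}(b). Allow $\vZ$ to be random and independent of $\ve$. Then $P(\hat I=I_0)\to1$ for both rules in each of the following cases.
\begin{itemize}
\item[(i)] $M$, the $p_m$, $\vb$ and $\sigma$ do not depend on $n$, and $\vZ^T\vZ/n$ converges in probability to a non-random positive definite matrix.
\item[(ii)] $\vZ$ is non-random, and $\lambda_{\min}(\vZ^T\vZ/n)\|\vb_r\|^2/\sigma^2\ge n^{-1/2}$ for all $r\in I_0$.
\item[(iii)] The rows of $\vZ$ are as in Lemma \ref{lem.delta}(b), with $K$ not depending on $n$, and $\rho_r\ge n^{-1/2}$ for all $r\in I_0$.
\end{itemize}
\end{cor}

\section{Example: Nearly Collinear Predictors}

To see what happens without (C2), we use the following bound. It comes from the standard second moment argument for lower bounds in testing (see, for example, Baraud, 2002), and it plays no part in the proof of Theorem \ref{thm.main}.

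\begin{proposition}\label{prop.lower}
Under (C1), for either rule and every $r$,
\[
P(r\in\hat I)^2\le e^{\delta_r}\big(\gamma+2p_r/\sqrt n\big).
\]
\end{proposition}

Take $M=2$, $\mathcal T_1=\mathcal T_2=[0,1]$ and the single basis function $\phi\equiv1$ for each predictor. Let $\sigma=1$, $q=n^{-1/2}$ and
\[
x_{i1}\equiv(-1)^i+1/i,\qquad x_{i2}\equiv(-1)^i,\qquad \beta_0=0,\qquad\beta_1\equiv1,\qquad\beta_2\equiv0 .
\]
The design has full rank, and (C1) and all the conditions on $q$ hold for large $n$. However, $\delta_1$ is the squared distance from the column of the first predictor to the span of the other two columns, so $\delta_1\le\sum_i i^{-2}<2$. Proposition \ref{prop.lower} gives $P(\hat I=I_0)\le P(1\in\hat I)\to0$. Full rank, (C1) and the conditions on $q$ are therefore not enough for consistency.

More generally, when $\max_r p_r=O(\log n)$, the order $\log n$ required by (C2) cannot be lowered if the whole range of levels is to be covered. Indeed, for $M\ge2$ the level $q=MH_M/(M_0n)$ satisfies the conditions of the theorem by (C1), and it has $\gamma\le n^{-1/2}$. If some $r\in I_0$ has $\delta_r\le(\log n)/3$, the proposition gives $P(\hat I=I_0)^2=O(n^{-1/6}\log n)\to0$.

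\section*{Appendix}

\noindent{\it Proof of Lemma \ref{lem.noise}}\\
The projections $\vQ_r$ and $\vI-\vP$ have orthogonal ranges. Hence $\|\vQ_r\ve\|^2/\sigma^2\sim\chi^2_{p_r}$ is independent of $nS=\|(\vI-\vP)\ve\|^2/\sigma^2\sim\chi^2_{n-k}$. The first claim follows from
\[
E(S-1)^2=\frac{2(n-k)+k^2}{n^2}\le\frac3n .
\]
The $\chi^2_p$ density $f(u)\propto u^{p/2-1}e^{-u/2}$ satisfies $af(au)\ge a^{p}f(u)$ for $0<a<1$. Integrating over $(0,x)$ gives $\Psi_p(ax)\ge a^p\Psi_p(x)$. As $a^p\ge1-p(1-a)$, we obtain
\[
\Psi_p(ax)\ge\Psi_p(x)-p|a-1| ,
\]
and this also holds for $a\ge1$ by monotonicity. Conditioning on $S$,
\[
P(N_r\ge x)=1-E\Psi_{p_r}(Sx)\le1-\Psi_{p_r}(x)+p_rE|S-1| ,
\]
which gives the second claim.\hfill$\square$

\medskip
\noindent{\it Proof of Lemma \ref{lem.delta}}\\
{\it Part (a).} The quantity $\sigma^2\delta_r=\|\vZ\vb-\vP_r\vZ\vb\|^2$ is the squared distance from $\vZ\vb$ to the span of the columns outside block $r$. It therefore equals $\min\{\|\vZ\vv\|^2:\vv_r=\vb_r\}$. Now minimize over such $\vv$ in
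\[
\max(1-\eta,0)\,n\,\vv^T\vS\vv\le\|\vZ\vv\|^2\le(1+\eta)\,n\,\vv^T\vS\vv .
\]
{\it Part (b).} Each of the $k^2$ entries of the matrix defining $\eta$ is an average of $n$ i.i.d.\ centered variables, whose variance is at most $K$ by the Cauchy--Schwarz inequality. The sum of the squared entries is at least $\eta^2$ and has mean at most $Kk^2/n$.\hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{thm.main}}\\
The cut-offs $q/M$ and $j\gamma/M$, $1\le j\le M$, all lie in $[\gamma/M,\gamma]$. Hence both rules select $r$ when $\pi_r\le\gamma/M$, and neither selects $r$ when $\pi_r>\gamma$. Define $c_r$ by $1-\Psi_{p_r}(c_r)=\gamma$, and let
\[
A=\{S\le2\}\cap\{N_r<c_r\text{ for all } r=1,\ldots,M\}.
\]
By Markov's inequality and Lemma \ref{lem.noise},
\[
P(A^c)\le\frac2{\sqrt n}+\sum_{r=1}^M\Big(\gamma+\frac{2p_r}{\sqrt n}\Big)=M\gamma+\frac{2k}{\sqrt n}.
\]

Suppose that $A$ occurs. If $r\notin I_0$, then $T_r=N_r<c_r$, so $\pi_r>\gamma$ and $r$ is not selected. If $r\in I_1$, put $L_r=2p_r+8\log n$, so that $\delta_r\ge8L_r$. Since $E\exp(\chi^2_p/4)=2^{p/2}$, Markov's inequality and the lower bound on $q$ give
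\[
1-\Psi_{p_r}(L_r)\le2^{p_r/2}e^{-L_r/4}\le\frac1{n^2}\le\frac1{M_0n}\le\frac\gamma M .
\]
In particular $N_r<c_r\le L_r$. By the triangle inequality,
\[
\sqrt{T_r}\ \ge\ \sqrt{\delta_r/S}-\sqrt{N_r}\ \ge\ 2\sqrt{L_r}-\sqrt{L_r}=\sqrt{L_r}.
\]
Thus $\pi_r\le\gamma/M$ and $r$ is selected. This proves (a).

For (b), we have $I_1=I_0$ for large $n$ by (C2), and $2k/\sqrt n\le2/\log n$ by (C1). Finally, $Mq/H_M$ is at most $Mq/\log M$ (and equals $q$ when $M=1$), so it tends to zero.\hfill$\square$

\medskip
\noindent{\it Proof of Corollary \ref{cor.design}}\\
Take for $\vS$ the limit of $\vZ^T\vZ/n$ in case (i), the matrix $\vZ^T\vZ/n$ itself in case (ii), and $E(\vZ_1\vZ_1^T)$ in case (iii). In each case $\min_{r\in I_0}\rho_r\ge n^{-1/2}$ for large $n$. Also $P(\eta\le1/2)\to1$, which in case (iii) follows from Lemma \ref{lem.delta}(b) and (C1). When $\eta\le1/2$ and $n$ is large, $\vZ$ has full rank and Lemma \ref{lem.delta}(a) gives $\delta_r\ge\sqrt n/2$ on $I_0$, so $I_1=I_0$. Apply Theorem \ref{thm.main}(a) conditionally on $\vZ$.\hfill$\square$

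\medskip
\noindent{\it Proof of Proposition \ref{prop.lower}}\\
Let $P_*$ be the law of $\vY$ when its mean $\vZ\vb$ is replaced by $\vP_r\vZ\vb$. Under $P_*$ the $r$-th null hypothesis is true, so Lemma \ref{lem.noise} gives
\[
P_*(r\in\hat I)\le P_*(\pi_r\le\gamma)\le\gamma+2p_r/\sqrt n .
\]
The two means are at distance $\sigma\sqrt{\delta_r}$. Hence $dP/dP_*=\exp(\sqrt{\delta_r}\,G-\delta_r/2)$, where $G$ is standard normal under $P_*$, and this ratio has second moment $e^{\delta_r}$ under $P_*$. The Cauchy--Schwarz inequality gives $P(r\in\hat I)^2\le e^{\delta_r}P_*(r\in\hat I)$.\hfill$\square$

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. {\it Bernoulli} 8, 577--606.

Bauer, P., P\"otscher, B. M. and Hackl, P. (1988). Model selection by multiple test procedures. {\it Statistics} 19, 39--44.

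Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. {\it Annals of Statistics} 29, 1165--1188.

Bunea, F., Wegkamp, M. H. and Auguste, A. (2006). Consistent variable selection in high dimensional regression via multiple testing. {\it Journal of Statistical Planning and Inference} 136, 4349--4364.

Collazos, J. A. A., Dias, R. and Zambom, A. Z. (2016). Consistent variable selection for functional regression models. {\it Journal of Multivariate Analysis} 146, 63--71. Our comments refer to the preprint arXiv:1506.03426.

Gao, Z. (2019). Five shades of grey: phase transitions in high-dimensional multiple testing. arXiv:1910.05701.

Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. {\it Bernoulli} 26, 2605--2638. arXiv:1811.05124.

Gertheiss, J., Maity, A. and Staicu, A.-M. (2013). Variable selection in generalized functional linear models. {\it Stat} 2, 86--101.

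Guo, X., Li, Y. and Hsing, T. (2023). Variable selection and minimax prediction in high-dimensional functional linear model. arXiv:2310.14419.

Matsui, H. and Konishi, S. (2011). Variable selection for functional regression models via the $L_1$ regularization. {\it Computational Statistics and Data Analysis} 55, 3304--3310.

Ramsay, J. O. and Silverman, B. W. (2005). {\it Functional Data Analysis}, 2nd ed. Springer, New York.

Rohart, F. (2012). Multiple hypotheses testing for variable selection. arXiv:1106.3415v2.

Ulyanov, V. V. and Fujikoshi, Y. (2001). On accuracy of improved $\chi^2$-approximations. {\it Georgian Mathematical Journal} 8, 401--414.

Zambom, A. Z. and Saunders, B. (2026). Consistent variable selection for GARCH-X models. arXiv:2604.25894.

\endgroup

\end{document}
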